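# A Short Proof for Posterior Matching over the Gaussian Multiple Access Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong derived achievable rates and doubly exponential error probabilities for time-varying posterior matching over the real Gaussian multiple access channel with noiseless feedback, and showed that the scheme reaches the sum rates of Ozarow and Kramer. We give a short, self-contained proof of these achievability results. The general rate formula follows from one Gaussian identity. For $M$ users of equal power modulated by a Hadamard matrix, the posterior precisions obey a monotone scalar recursion, and comparison with a geometric sequence gives Kramer's sum rate. No Riccati equation or initialization phase is needed. The comparison also shows that the eigenvalue recursion, which Truong forces onto its fixed point, converges unaided. With channel uses taken in pairs, the equal-power argument covers every $M$. For two users of arbitrary powers we keep Ozarow's one-step initialization.

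## I. Introduction

Feedback does not raise the capacity of a memoryless point-to-point channel [2], but it allows very simple codes. In the Gaussian schemes of Elias [3] and of Schalkwijk and Kailath [4], the sender keeps transmitting the receiver's scaled estimation error; see also [5]. On a multiple access channel (MAC), feedback can raise capacity [6]. Ozarow [7] solved the two-user Gaussian case. Kramer [8] extended Ozarow's code to $M$ users by modulating the errors with the columns of a Fourier or Hadamard matrix. For equal powers, Kramer's sum rate is optimal among linear-feedback codes [9], and in fact among all codes [10].

Shayevitz and Feder [11] placed the point-to-point schemes under the principle of posterior matching, and Truong [1] carried it to the Gaussian MAC. Theorems I and II of [1] give a general rate formula, proved with iterated function systems; a later broadcast version [12] uses the same method. The formula is then evaluated for two users and for equal powers.

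The equal-power evaluation is the hard step. In [1] it takes a matrix induction, a nonlinear recursion for $M$ eigenvalues and, following [8], a change of the first $M-1$ powers to put that recursion on its fixed point. The shortest alternative we know is [9, Sec. IV], which treats a fixed-gain variant. It uses a convergence theorem for matrix Riccati recursions, a structure lemma for the limiting matrix, and the monotonicity of the fixed point in the power. The proof in [13] rests on linear quadratic Gaussian control.

We track the unnormalized precisions (inverse variances) of the messages in the Hadamard basis. With $\operatorname{hm}$ denoting the harmonic mean, they satisfy

$$
p_1=\dots=p_M=1,\qquad p_{n+M}=p_n+MP\,\operatorname{hm}(p_n,\dots,p_{n+M-1}). \tag{1}
$$

The right side increases in every variable. A solution that starts between two geometric solutions therefore stays between them, and this determines the rate.

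To our knowledge, (1) and its use are new. The other ingredients are not. Diagonalizing by the modulation matrix, and the geometric shape of the fixed point, come from [8]. Lemma I and the tail estimate after it are the classical reasoning of [3]–[5], [11]. The two-user case is Ozarow's calculation in compact form. Comparing an orbit with a geometric one is standard for monotone homogeneous maps [14], [15].

Section II fixes the model, and Section III puts the scheme in closed form. Section IV proves the general theorem, Section V evaluates the rates, and Section VI concludes. The Appendix proves convergence, which achievability does not require.

## II. Channel Model and Preliminaries

### A. Mathematical notations

Logarithms are to base 2, except for $\ln$. The standard normal c.d.f. is $\Phi$, and $Q=1-\Phi$. We use $\Phi'<1/2$ and $2Q(t)\le e^{-t^2/2}$ for $t\ge0$. We write $\operatorname{hm}(x_1,\dots,x_M)=M/\sum_j x_j^{-1}$. A Hadamard matrix of order $M$ has entries $\pm1$ and satisfies $\mathbf H\mathbf H^T=M\mathbf I$.

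We need two elementary facts.

* **(G1)** If a vector $\mathbf X$ and a scalar $Y$ are centered and jointly Gaussian, with $\mathbf c=E[\mathbf XY]$ and $v=E[Y^2]>0$, then given $Y$ the vector $\mathbf X$ is Gaussian with mean $\mathbf cY/v$ and covariance $\operatorname{cov}(\mathbf X)-\mathbf c\mathbf c^T/v$.
* **(G2)** Let $U_1,\dots,U_M$ be independent Gaussians, and observe $cU_1+Z$ with $Z\sim\mathcal N(0,1)$ independent of them. They remain independent Gaussians, the precision of $U_1$ grows by $c^2$, and the other precisions are unchanged. Indeed, Bayes' rule multiplies their density by $e^{-(y-cu_1)^2/2}$.

### B. Gaussian multiple access channel with feedback

Sender $m\in\{1,\dots,M\}$ holds a message point $\Theta_m$. The points are independent and uniform on $(0,1)$. The output $Y_n$ is the sum of the $M$ inputs and a noise $Z_n$. The noises are i.i.d. $\mathcal N(0,1)$ and independent of the messages. The input of sender $m$ is a function of $\Theta_m$ and $Y^{n-1}=(Y_1,\dots,Y_{n-1})$. A power constraint $P_m>0$ bounds the time average of its second moment.

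At time $n$ the receiver outputs intervals $\Delta_n^{(m)}\subset(0,1)$. Put

$$
p_n^{(m)}(e)=\mathbb P\big(\Theta_m\notin\Delta_n^{(m)}\big),\qquad R_n^{(m)}=-\tfrac1n\log|\Delta_n^{(m)}|.
$$

As in [1], the rates $(R_1,\dots,R_M)$ are *achieved* if, for every $m$,

$$
\mathbb P\big(R_n^{(m)}<R_m\big)\to0,\qquad p_n^{(m)}(e)\to0. \tag{2}
$$

## III. Time-varying Posterior Matching Scheme

Fix deterministic real coefficients $\alpha_n^{(m)}$, and let $F_m$ be the c.d.f. of $\mathcal N(0,P_m)$. In the scheme of [1], sender $m$ transmits $\alpha_n^{(m)}X_n^{(m)}$, where

$$
X_1^{(m)}=F_m^{-1}(\Theta_m),\qquad X_{n+1}^{(m)}=F_m^{-1}\circ F_{X_n^{(m)}|Y_n}\big(X_n^{(m)}\,\big|\,Y_n\big). \tag{3}
$$

The *kernel* $w_{Y_n}^{(m)}=F^{-1}_{X_n^{(m)}|Y_n}(\cdot\,|Y_n)\circ F_m$ undoes one step. With $\rho_n^{(t,l)}=E[X_n^{(t)}X_n^{(l)}]/\sqrt{P_tP_l}$, define

$$
L_n^{(m)}=1-\frac{\big(\sum_t\alpha_n^{(t)}\rho_n^{(t,m)}\sqrt{P_t}\big)^2}{1+\sum_{t,l}\alpha_n^{(t)}\alpha_n^{(l)}\rho_n^{(t,l)}\sqrt{P_tP_l}},
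\qquad \sigma_n^{(m)}=\prod_{k<n}\sqrt{L_k^{(m)}}. \tag{4}
$$

Finally, let $W_m=\Phi^{-1}(\Theta_m)$. These variables are i.i.d. $\mathcal N(0,1)$.

**Lemma I:** The vector $\mathbf X_n$ is linear in $(\mathbf W,Z^{n-1})$ and independent of $Y^{n-1}$, and $X_n^{(m)}\sim\mathcal N(0,P_m)$. There is a linear function $\hat W_n^{(m)}$ of $Y^{n-1}$ such that

$$
W_m=\hat W_n^{(m)}+\sigma_n^{(m)}X_n^{(m)}/\sqrt{P_m}. \tag{5}
$$

Thus, given $Y^{n-1}$, the variable $W_m$ is Gaussian with mean $\hat W_n^{(m)}$ and standard deviation $\sigma_n^{(m)}$. The kernel $w_{Y_n}^{(m)}$ is affine with slope $\sqrt{L_n^{(m)}}>0$.

*Proof:* The claims on $\mathbf X_n$ and (5) hold for $n=1$ with $\hat W_1^{(m)}=0$. Assume them at time $n$. Then $(\mathbf X_n,Y_n)$ is Gaussian and independent of $Y^{n-1}$. By (4), $L_n^{(m)}$ is one minus the squared correlation of $X_n^{(m)}$ and $Y_n$. Hence

$$
L_n^{(m)}=\operatorname{var}(Y_n|X_n^{(m)})/\operatorname{var}(Y_n)\ge1/\operatorname{var}(Y_n)>0 .
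$$

By (G1), the law of $X_n^{(m)}$ given $Y_n$ is $\mathcal N(A_n^{(m)}Y_n,\,P_mL_n^{(m)})$ for a constant $A_n^{(m)}$. So (3) says

$$
X_n^{(m)}=A_n^{(m)}Y_n+\sqrt{L_n^{(m)}}\,X_{n+1}^{(m)}. \tag{6}
$$

This identifies the kernel and shows that $X_{n+1}^{(m)}$ is linear in $(\mathbf W,Z^n)$ with law $\mathcal N(0,P_m)$. The vector $\mathbf X_{n+1}$ is uncorrelated with $Y_n$ and with $Y^{n-1}$, so it is independent of $Y^n$. Substituting (6) into (5) completes the induction. ∎

## IV. Error Analysis

Given a target error probability $\varepsilon_n\in(0,1)$, which may depend on $m$, choose $t_n$ with $2Q(t_n)=\varepsilon_n$ and decode

$$
\Delta_n^{(m)}=\Big(\Phi\big(\hat W_{n+1}^{(m)}-t_n\sigma_{n+1}^{(m)}\big),\ \Phi\big(\hat W_{n+1}^{(m)}+t_n\sigma_{n+1}^{(m)}\big)\Big). \tag{7}
$$

This is the decoder of [1], which pulls a symmetric interval back through the kernels. By Lemma I, the rate defined in [1, Theorem I] is

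$$
R_m^*:=-\limsup_{n\to\infty}\,\log\sup_{s\ne t}E\,\frac{|w_{Y_n}^{(m)}(s)-w_{Y_n}^{(m)}(t)|}{|s-t|}
=-\frac12\limsup_{n\to\infty}\log L_n^{(m)} .
$$

The hypothesis made there is $0<R_m^*<\infty$.

**Theorem I:** For any deterministic coefficients, the decoder (7) has $p_n^{(m)}(e)=\varepsilon_n$ and, for every output sequence,

$$
|\Delta_n^{(m)}|\le\sigma_{n+1}^{(m)}\sqrt{2\ln(1/\varepsilon_n)} . \tag{8}
$$

If $R_m<R_m^*<\infty$ for all $m$, then $(R_1,\dots,R_M)$ is achieved. One may use any $\delta\in(0,R_m^*-R_m)$ and any targets $\varepsilon_n\to0$ with

$$
-\log\varepsilon_n=o\big(2^{2n(R_m^*-R_m-\delta)}\big). \tag{9}
$$

If $\sigma_n^{(m)}=O(2^{-nR_m^*})$, one may also take $\delta=0$.

*Proof:* By (5), an error occurs exactly when $|X_{n+1}^{(m)}|\ge t_n\sqrt{P_m}$, which has probability $\varepsilon_n$. The bounds $\Phi'<1/2$ and $\varepsilon_n\le e^{-t_n^2/2}$ give (8).

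For $\delta>0$ we have $L_k^{(m)}\le2^{-2(R_m^*-\delta)}$ for all large $k$, so $\sigma_{n+1}^{(m)}=O(2^{-n(R_m^*-\delta)})$. For $\delta=0$ this estimate is the hypothesis. Now (8) and (9) give $|\Delta_n^{(m)}|=o(2^{-nR_m})$ uniformly in the outputs, which implies (2). ∎

## V. Posterior Matching for the Gaussian MAC under Power Constraints

### A. Encoding

The senders use (3) with $|\alpha_n^{(m)}|\le1$. By Lemma I, the power constraints then hold at every time. *Hadamard modulation* means that $\boldsymbol\alpha_n$ is column $(n\bmod M)+1$ of a Hadamard matrix of order $M$.

### B. Decoding

The receiver uses (7).

**Theorem II:**

**(a) Arbitrary powers.** If a Hadamard matrix of order $M$ exists, Hadamard modulation achieves all rates $R_m<R_m^*=-\frac12\limsup_n\log L_n^{(m)}$, with the targets (9) and $\delta>0$.

**(b) Two users.** Let $\rho^*$ be the unique root in $(0,1)$ of

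$$
1+P_1+P_2+2\rho\sqrt{P_1P_2}=\big(1+P_1(1-\rho^2)\big)\big(1+P_2(1-\rho^2)\big). \tag{10}
$$

Take $\boldsymbol\alpha_1=(\sqrt\tau,\sqrt\tau)$ for a suitable $\tau\in(0,1)$, and $\boldsymbol\alpha_n=(1,\operatorname{sgn}\rho_n^{(1,2)})$ for $n\ge2$. Then all rates $R_m<R_m^*$ are achieved, where

$$
R_m^*=\tfrac12\log\big(1+P_m(1-\rho^{*2})\big),\qquad R_1^*+R_2^*=\tfrac12\log\big(1+P_1+P_2+2\rho^*\sqrt{P_1P_2}\big).
$$

**(c) Equal powers.** Let $P_m=P$ for all $m$. Let $\lambda^*$ be the unique root in $[1,M]$ of

$$
(1+MP\lambda)^{M-1}=\big(1+P\lambda(M-\lambda)\big)^M, \tag{11}
$$

and put $\gamma=(1+MP\lambda^*)^{1/M}$. If a Hadamard matrix of order $M$ exists, Hadamard modulation gives

$$
\lambda^*\gamma^{\,n-M}\le\big(\sigma_n^{(m)}\big)^{-2}\le\lambda^*\gamma^{\,n-1}\qquad\text{for all }n,m. \tag{12}
$$

It achieves all rates $R_m<R_m^*=\frac12\log\gamma$, and hence every sum rate below $\frac12\log(1+MP\lambda^*)$. For every $M$, the same rates per real channel use are achieved with two message points per sender and channel uses taken in pairs.

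In (b) and (c) the targets (9) may be used with $\delta=0$. In the paired scheme, $n$ counts pairs.

*Proof:* Since $L_n^{(m)}\ge1/\operatorname{var}(Y_n)\ge1/\big(1+(\sum_t\sqrt{P_t})^2\big)$, each $R_m^*$ is finite. So (a) follows from Theorem I.

*Case 1: Two-user Gaussian MAC.* Write

$$
s=\sqrt{P_1P_2},\quad r=|\rho_n^{(1,2)}|,\quad u=1-r^2,\quad V=1+P_1+P_2+2sr,
$$

and $D(x)=\sqrt{(1+P_1x)(1+P_2x)}$. Suppose $\boldsymbol\alpha_n=(1,\operatorname{sgn}\rho_n^{(1,2)})$, with $\operatorname{sgn}0=1$. The two variables $\alpha_n^{(m)}X_n^{(m)}/\sqrt{P_m}$ have unit variance and correlation $r$. Their covariances with $Y_n$ are $\sqrt{P_1}+r\sqrt{P_2}$ and $\sqrt{P_2}+r\sqrt{P_1}$, and $\operatorname{var}(Y_n)=V$. By (G1), their covariance matrix given $Y_n$ is

$$
\frac1V\begin{pmatrix}1+P_2u& r-su\\ r-su&1+P_1u\end{pmatrix}. \tag{13}
$$

Its diagonal entries are $L_n^{(1)}$ and $L_n^{(2)}$. By (6), $|\rho_{n+1}^{(1,2)}|=|f(r)|$, where $f(r)=(su-r)/D(u)$.

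Since $f(0)>0$ and $f(1)=-1$, the map $f$ has a fixed point $\rho^*\in(0,1)$. At this point the identity $D(u)^2-(su-r)^2=uV$ becomes $D(u)^2=V$, which is (10). The root is unique because the left side of (10) increases and the right side decreases. Put $u^*=1-\rho^{*2}$.

At time 1, the same calculation with $r=0$ and powers $\tau P_m$ gives $|\rho_2^{(1,2)}|=s\tau/D(\tau)$. This is $0$ at $\tau=0$ and exceeds $f(\rho^*)=\rho^*$ at $\tau=u^*$. Choose $\tau\in(0,u^*)$ at which it equals $\rho^*$.

Then $r=\rho^*$ for all $n\ge2$, and (10) and (13) give $L_n^{(m)}=1/(1+P_mu^*)$. Theorem I with $\delta=0$ proves (b).

*Case 2: $M$-user symmetric Gaussian MAC.*

*Step 1: the precisions obey (1).* Put $U_n=M^{-1/2}\sum_m\alpha_n^{(m)}W_m$, so that $U_{n+M}=U_n$. Orthogonality gives

$$
W_m=M^{-1/2}\sum_{j=0}^{M-1}\alpha_{n+j}^{(m)}U_{n+j}. \tag{14}
$$

Define $p_n$ by (1). We claim that, given $Y^{n-1}$, the variables $U_n,\dots,U_{n+M-1}$ are independent Gaussians with precisions $p_n,\dots,p_{n+M-1}$. This holds for $n=1$ by orthogonality.

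Assume the claim at time $n$. By (14), all the $W_m$ have the same conditional variance $\sigma_n^2=\frac1M\sum_jp_{n+j}^{-1}$. That is,

$$
\sigma_n^{-2}=\operatorname{hm}(p_n,\dots,p_{n+M-1}). \tag{15}
$$

Hence (5) gives

$$
Y_n=\frac{\sqrt{MP}}{\sigma_n}\,U_n+Z_n-(\text{a function of }Y^{n-1}).
$$

By (G2), observing $Y_n$ preserves independence and changes only the precision of $U_n=U_{n+M}$. That precision becomes $p_n+MP\sigma_n^{-2}=p_{n+M}$, which proves the claim.

*Step 2: comparison.* At $\lambda=1$ the left side of (11) is at most the right side, by the AM–GM inequality applied to $1$ and $M-1$ copies of $1+MP$. At $\lambda=M$ it is at least the right side. So (11) has a root $\lambda^*\in[1,M]$.

For any such root, $\gamma^M=1+MP\lambda^*$ and $\gamma^{M-1}=1+P\lambda^*(M-\lambda^*)$. Therefore

$$
\operatorname{hm}(1,\gamma,\dots,\gamma^{M-1})=M\,\frac{\gamma^M-\gamma^{M-1}}{\gamma^M-1}=M\,\frac{P\lambda^{*2}}{MP\lambda^*}=\lambda^*. \tag{16}
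$$

Thus $c\gamma^n$ satisfies the recursion in (1) for every $c>0$. Since $\gamma>1$, the inequalities

$$
\gamma^{\,n-M}\le p_n\le\gamma^{\,n-1} \tag{17}
$$

hold for $n\le M$. The recursion increases in each variable, so they hold for all $n$.

Now (15)–(17) give (12). They also show $\gamma=\lim p_n^{1/n}$, so the root is unique. By (8) and (12), every $R_m<\frac12\log\gamma$ is achieved with any targets $\varepsilon_n\to0$ satisfying $-\log\varepsilon_n=o(\gamma^n2^{-2nR_m})$. The Appendix shows that $L_n^{(m)}\to1/\gamma$, so this threshold equals $R_m^*$.

*Step 3: arbitrary $M$.* Regard two real channel uses as one complex use. Give sender $m$ two independent message points, and put

$$
W_m=\Phi^{-1}(\Theta_m)+i\,\Phi^{-1}(\Theta_m'),\qquad \alpha_n^{(m)}=e^{2\pi imn/M}.
$$

The sender transmits $\alpha_n^{(m)}\sqrt P\,\big(W_m-E[W_m|Y^{n-1}]\big)/\sigma_n$, with $\sigma_n$ given by (15).

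In Step 1, read "Gaussian" as "complex Gaussian, circularly symmetric about its mean", and measure variances per real coordinate. The transform is unitary, so (14) holds with conjugated coefficients. Fact (G2) holds with the factor $e^{-|y-cu_1|^2/2}$. Steps 1 and 2 are otherwise unchanged.

Each real input thus has power $P$, and each real coordinate of $W_m$ has a Gaussian posterior of variance $\sigma_n^2$. Decode each coordinate by (7). For any $R_m<\frac12\log\gamma$ and all large $n$, both points are located to within $2^{-nR_m}$ after $2n$ real uses. This is rate $R_m$ per real use. ∎

*Remark 1 (the statements in [1]).* Theorem I and part (a) are Theorems I and II of [1], and parts (b) and (c) are its two cases. Attenuating the first symbols in (b) is equivalent to the noise that [1] adds to the first output.

Theorem II of [1] prints (9) without $\delta$, although it is deduced from a theorem that has $\delta$. Our targets satisfy that printed bound. For an *arbitrary* target sequence obeying (9) with $\delta=0$, Theorem I gives every rate strictly below $R_m$, and parts (b) and (c) give $R_m$ itself. We do not claim this endpoint in (a) for unequal powers, and the argument of [1] does not supply it either.

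*Remark 2 (optimality).* Like [1], we prove only achievability. The sum rate in (b) is the two-user feedback sum capacity [7]. The sum rate in (c) is the linear-feedback sum capacity for equal powers [9, Theorem 1], and also the feedback sum capacity [10, Theorem 1]. None of these converses is used above.

## VI. Conclusion

Posterior matching over the Gaussian MAC transmits normalized estimation errors, so its rates and error probabilities can be read from the posterior variances. For equal powers with Hadamard or Fourier modulation, each transmission observes one of $M$ independent Gaussian variables. Their precisions follow the monotone recursion (1), and the two-sided bound (17) yields Kramer's sum rate with no initialization.

## Appendix: Convergence without Forcing

In Case 2, put $q_n=p_n\gamma^{-n}$. By (17), $q_n$ lies in $I=[\gamma^{-M},\gamma^{-1}]$. By (1), $q_{n+M}=G(q_n,\dots,q_{n+M-1})$, where

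$$
G(x_0,\dots,x_{M-1})=\gamma^{-M}\big[x_0+MP\operatorname{hm}(x_0,\gamma x_1,\dots,\gamma^{M-1}x_{M-1})\big].
$$

By (16), $G(x,\dots,x)=x$. The partial derivatives of $G$ are positive and continuous, so they are at least some $c>0$ on $I^M$.

Let $a_n$ and $b_n$ be the minimum and maximum of $q_n,\dots,q_{n+M-1}$. Then

$$
a_n+c(b_n-a_n)\le q_{n+M}\le b_n .
$$

Hence $a_n$ increases to $a=\liminf q_n$, and $b_n$ decreases to $b=\limsup q_n$. Taking lower limits in the left inequality gives $a+c(b-a)\le a$. So $b=a$, and $q_n\to a>0$.

By (15) and (16), $\gamma^{-n}\sigma_n^{-2}\to a\lambda^*$. Therefore

$$
L_n^{(m)}=\frac{\sigma_{n+1}^2}{\sigma_n^2}\to\frac1\gamma,\qquad \lambda_n:=\frac1{p_n\sigma_n^2}\to\lambda^* .
$$

By (5) and Step 1, $\lambda_n$ is the eigenvalue of $E[\mathbf X_n\mathbf X_n^T]/P$ along $\boldsymbol\alpha_n$. This is the sequence that [1] forces to its fixed point. ∎

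## References

[1] L. V. Truong, "Posterior matching scheme for Gaussian multiple access channel with feedback," arXiv:1204.4249.

[2] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[3] P. Elias, "Channel capacity without coding," MIT Research Laboratory of Electronics, Quarterly Progress Report, 1956.

[4] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[5] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[7] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

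[8] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] E. Ardestanizadeh, M. A. Wigger, Y.-H. Kim, and T. Javidi, "Linear-feedback sum-capacity for Gaussian multiple access channels," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:1002.1781.

[10] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525.

[11] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] L. V. Truong and H. Yamamoto, "Posterior matching for Gaussian broadcast channels with feedback," arXiv:1404.2520.

[13] E. Ardestanizadeh and M. Franceschetti, "Control-theoretic approach to communication with feedback: Fundamental limits and code design," arXiv:1006.5265.

[14] R. M. Solow and P. A. Samuelson, "Balanced growth under constant returns to scale," *Econometrica*, vol. 21, 1953.

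[15] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.
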